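# Provable Benefits of RLVR on Every Graph: Learning to Escape Exponential Traps

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with verifiable rewards (RLVR) is credited with teaching reasoning models to recover from wrong turns. Wei and Kim (2026) established this for a Markov policy that searches a symmetric path-star graph for a hidden target. We show that RLVR learns polynomial-time search on every strongly connected directed graph. With $n$ states, for every task distribution and every tabular softmax policy, the expected search time $H$ satisfies
$$H\le n\|\nabla H\|_1+O(n^3\log n).$$
Thus the nonconvex RLVR objective has no stationary point of superpolynomial cost, and policy gradient flow reaches polynomial search time from every initialization. When starts and targets have the same distribution, the additive term is $O(n^2\log n)$, which is optimal up to the logarithm. We also give a finite-sample guarantee. If the training distribution includes one-step tasks, then signed REINFORCE with clipped logits and a binary reward learns to connect every pair of states, using polynomially many tokens in total. On the same tasks, the base model and the supervised fine-tuned model can both need exponentially many tokens, even with restarts.

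## 1 Introduction

A reasoning model that takes a wrong step must find its way back to a point from which the problem can still be solved. Supervised fine-tuning (SFT) on clean solutions shows the model no such recoveries. RLVR trains on the model's own attempts, wrong steps included, and this is a leading explanation for its success.

Wei and Kim (2026) made this explanation precise. In their model, a chain of thought (CoT) is a walk generated by a softmax bigram, which does not see the target, and a verifier stops the walk when the target is reached. Their graph has $W$ identical branches of depth $K$, built from bundles of $L$ parallel edges. Signed policy gradient flow from the pretrained model reaches search time $\Theta(WK)$, while SFT on shortest paths gives search time exponential in $K$.

That analysis uses exact gradients, a symmetric initialization, and closed forms along a single branch. Moreover, the pretrained model already has search time $\Theta(WK^2L)$ on this graph, so the exponential gap measures the harm done by SFT.

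General graphs raise a new difficulty. A step may be irreversible, so that undoing it requires a long detour. One policy must also serve all targets, and a change that helps one target can send the search for another into a trap. Such conflicts do create suboptimal stationary points, and they could conceivably stop training at exponential cost. We therefore ask:

> *Does RLVR learn to recover from wrong turns in polynomial time on every graph?*

**Our contributions.** We answer yes for all strongly connected graphs, that is, whenever recovery is possible from every state.

- We prove a gradient domination inequality for every task distribution and every policy (Theorem 1). Its constants depend only on the number of states $n$. Both ordinary and signed policy gradient flow therefore reach search time $O(n^3\log n)$ from any initialization.
- We deduce that hard tasks never conflict. At every policy, one direction in logit space decreases all hitting times above $16n^3\log(6n)$ simultaneously (Corollary 2).
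- We prove that sampled RLVR with a binary reward and a finite token budget learns to connect all pairs of states at polynomial total cost. It suffices that the training distribution includes easy tasks (Theorem 2).
- We obtain an exponential separation of RLVR from both the base model and SFT, which survives restarts and best-of-$N$ sampling (Theorem 3).

The mechanism is loop removal. A long walk on a small graph consists mostly of cycles, and making a cycle less likely saves time. It also changes where the walk leaves the cycle, which can hurt some targets. The main work is to bound this side effect by a polynomial, however slow the policy is.

Complete proofs are in the appendix.

## 2 Related Work

**Learning to search.** Wei and Kim (2026) is the closest work, and we adopt its policy class and length-penalized objective. Yang et al. (2026) show that policy gradient with a depth curriculum teaches a two-head transformer depth-first search on full trees with an explicit "up" action. Ran-Milo et al. (2026) show that outcome rewards teach a transformer to traverse chains when easy instances are present. Our Assumption 1 plays a similar role. Ma and Sojoudi (2026) study transformers trained on depth-first traces, and Kim et al. (2025) study RL for a metastable cluster model. Several of these works treat richer architectures than ours, but their RL guarantees concern particular families of graphs.

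**Policy gradient theory.** For fully observed tabular problems, gradient domination holds with constants that depend on distribution mismatch or on action probabilities (Agarwal et al., 2021; Mei et al., 2020). Convergence can take exponential time (Li et al., 2023). A hidden target makes our problem partially observed. In that setting, optimizing a stochastic controller is NP-hard (Vlassis et al., 2012), and restricted policy classes have suboptimal critical points (DeWeese and Qu, 2026). Koenig and Simmons (1996) showed that a cost per step makes exploration polynomial for Q-learning in deterministic domains. Their agent updates its values while it searches, whereas our policy is fixed during a rollout.

**Optimizing hitting times.** Minimizing symmetrically weighted hitting times over reversible chains is a convex problem (Ghosh et al., 2008; Franssen et al., 2024). Without reversibility it encodes the Hamiltonian cycle problem (Borkar and Miclo, 2016; Franssen et al., 2024). Franssen et al. prove that a first-order method converges to a stationary point. We know of no earlier polynomial bound on the values of stationary points for general graphs.

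Our proof uses the cycle representation of Qian and Qian (1982), the product formula for loop-erased walks (Lawler and Limic, 2010, Chapter 9), and a Markov chain form of Foster's identity (see Tetali, 1994). One estimate is in the spirit of the entrywise perturbation bounds of O'Cinneide (1993).

## 3 Problem Formulation

### 3.1 CoT as a pathfinding task

Let $(S,E)$ be a strongly connected directed graph with $n\ge2$ states and no self-loops or parallel edges. A *task* is a pair $(s,x)$ of a start and a target, drawn from an arbitrary distribution $\rho$ on $S\times S$. We call $\rho$ *balanced* if its two marginals agree.

The policy has logits $\theta\in\mathbb R^E$ and transition probabilities
$$P_{ij}=\frac{e^{\theta_{ij}}}{\sum_{k:(i,k)\in E}e^{\theta_{ik}}},\qquad (i,j)\in E.$$
It generates a walk $X_0=s,X_1,\dots$, at one token per step. Only the verifier sees the target, and it stops the walk at $\tau_x=\min\{t\ge0:X_t=x\}$.

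In the model of Wei and Kim, the states are the oriented edges of a multigraph. A search begins on an edge leaving the fork, and its target is an edge entering a leaf. They freeze the logits at the fork, while we train all logits.

### 3.2 Pretraining

As in their work, the pretrained model is uniform over valid moves, so $\theta=0$. Our upper bounds do not require this initialization.

### 3.3 Post-training

**SFT.** SFT minimizes $\mathbb E\big[-\sum_t\log P_{y_ty_{t+1}}\big]$, where $y$ is a shortest path for a task drawn from $\rho$.

**RLVR with a length penalty.** The reward is one for reaching the target, minus a constant times the length. The target is reached almost surely, so RLVR minimizes
$$H(\theta)=\mathbb E_{(s,x)\sim\rho}\,h(s,x),\qquad h(s,x)=\mathbb E_s\tau_x .$$

**RLVR with a token budget.** Each rollout receives an independent budget $\zeta$ with $\mathbb P(\zeta\ge t)=(1-1/T)^t$. It stops at time $\tau_x\wedge\zeta$ and earns $R=\mathbf 1\{\tau_x\le\zeta\}$. The objective is
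$$J(\theta)=\mathbb E_\rho\,p(s,x),\qquad p(s,x)=\mathbb P_s(\tau_x\le\zeta).$$
Let $\widehat\nabla$ be the average, over $M$ independent tasks and rollouts, of the REINFORCE estimator (Williams, 1992)
$$R\sum_{t<\tau_x\wedge\zeta}\nabla\log P_{X_tX_{t+1}}.$$
We use the sign update (Bernstein et al., 2018) with coordinatewise clipping:
$$\theta\leftarrow\operatorname{clip}_{[0,\Lambda]}\big(\theta+\eta\operatorname{sgn}\widehat\nabla\big),\qquad \operatorname{sgn}0=0.\tag{1}$$

## 4 Main Results

### 4.1 Notation

We write $\pi$ for the stationary distribution of $P$. Logarithms are natural, and
$$B=16n^3\log(6n).$$
A *cycle* $\gamma$ is always simple and directed, and $|\gamma|$ is its length. For a function $u$ on $S$, let $\operatorname{osc}_\gamma u=\max_\gamma u-\min_\gamma u$.

### 4.2 RLVR with a Length Penalty

**Theorem 1 (Gradient domination on every graph).** *For every strongly connected graph, every task distribution and every $\theta$,*
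$$H(\theta)\le n\|\nabla H(\theta)\|_1+B.$$
*If the task distribution is balanced, then*
$$H(\theta)\le\|\nabla H(\theta)\|_1+16n^2\log(6n).$$

The bound does not involve the smallest transition probability, the smallest task probability or the mixing time. It therefore applies along the whole training trajectory, including one that starts from a model degraded by SFT.

**Corollary 1 (Convergence from any initialization).** *Gradient flow $\dot\theta=-\nabla H$ satisfies*
$$H(\theta(t))\le B+n^2|E|/t.$$
*Signed gradient flow satisfies*
$$H(\theta(t))\le B+H(\theta(0))\,e^{-t/n}.$$

A signed gradient flow here is any locally absolutely continuous curve such that, for almost every $t$, we have $\dot\theta_e=-\operatorname{sgn}\partial_eH$ whenever $\partial_eH\ne0$.

Theorem 1 has an equivalent form that involves no task distribution.

**Corollary 2 (Hard tasks do not conflict).** *For every $\theta$ there is a direction $v$ with $\|v\|_\infty\le1$ such that*
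$$\langle v,\nabla h(s,x)\rangle\le-\frac{h(s,x)-B}{n}\qquad\text{for all }s,x\in S.$$

A polynomial additive term is necessary, and stationary points need not be close to optimal.

**Proposition 1 (Limits of the guarantee).**

1. *On the two-way path, there is a balanced task distribution for which every policy has $H\ge(n-1)^2$.*
2. *On the two-way path with $n$ odd, there is a task distribution with a single start for which every policy has $H\ge(n-1)^2/2$.*
3. *On the two-way cycle with $n\ge3$ and uniformly random distinct $s,x$, the point $\theta=0$ is stationary with $H=n(n+1)/6$, although $\inf H\le n/2$.*

Since $H$ is bounded below, $\inf_\theta\|\nabla H\|_1=0$. The additive term in the balanced bound is therefore optimal up to $O(\log n)$. For general tasks, we leave a gap between $n^2$ and $n^3\log n$.

### 4.3 RLVR with a Token Budget

If the initial policy is exponentially slow, a single untruncated rollout is already too expensive. We now count every training token. For this, some tasks must be within reach.

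**Assumption 1 (Easy tasks).** For some $\alpha>0$, at least one of the following holds.

- **(a) One-step tasks.** The edges $(s,x)\in E$ with $\rho(s,x)\ge\alpha$ form a strongly connected graph on $S$.
- **(b) One source with a restart move.** There is a state $s_0$ to which every other state has an edge, and $\rho(s_0,x)\ge\alpha$ for all $x\ne s_0$.

The rest of $\rho$ is arbitrary. On any graph, mixing a task distribution equally with the uniform distribution on edges gives (a) with $\alpha=1/(2|E|)$.

**Theorem 2 (Polynomial training cost).** *Suppose Assumption 1 holds, and let $\varepsilon,\xi\in(0,1/2]$. There are parameters $T,\Lambda,\eta,M$ and an iteration count, depending only on $n,\alpha,\varepsilon,\xi$, with the following property. From any initialization in $[0,\Lambda]^E$, with probability at least $1-\xi$, the last iterate of (1) satisfies*
$$p(s,x)\ge1-\varepsilon\quad\text{and}\quad h(s,x)\le2T\qquad\text{for all }s,x\in S.$$
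*Here $T=O(n^{12}\alpha^{-5}\varepsilon^{-4})$ and $\Lambda=O(\log(n/(\alpha\varepsilon)))$. The expected total number of training tokens is polynomial in $n,1/\alpha,1/\varepsilon,1/\xi$.*

Under (a), every training task may have a one-step solution, yet the conclusion covers all pairs of states. The policy cannot see which neighbor is wanted. To succeed reliably, it must learn to come back after choosing the wrong one, and these recoveries compose into a search of the whole graph.

### 4.4 Separation from the Base Model and SFT

**Theorem 3 (A separation that survives restarts).** *For every $n\ge3$ there are a graph, a task distribution satisfying Assumption 1 with $\alpha=1/(2n-1)$, and a task of probability $\alpha$, with the following property. Consider any procedure that generates at most $m$ tokens in total, over any number of rollouts from the start of this task. Its success probability is at most $m\,2^{-(n-2)}$ with the pretrained policy, and at most $m(2/3)^{n-2}$ with the policy that minimizes the SFT loss.*

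By Theorem 2, RLVR from the same pretrained policy and on the same tasks needs only polynomially many tokens, in training and at inference. The same graph shows that Assumption 1 cannot simply be removed (Appendix C).

## 5 Overview of Proofs

### 5.1 Proof Sketch of Gradient Domination

Let $G_x(s,i)$ be the expected number of visits to $i$ before $\tau_x$, starting from $s$. Define
$$u_{sx}(i)=\frac{G_x(s,i)}{\pi_i},\qquad U(i)=\mathbb E_\rho\,u_{sx}(i).$$
Then $H=\sum_i\pi_iU(i)$. We first bound $U$ at one state, and then show that one state is enough.

**Lemma 1.** $\min_zU(z)\le\|\nabla H\|_1+16n^2\log(6n)$.

Adding a cycle $\gamma$ to the stationary flow $\pi_iP_{ij}$ changes $h(s,x)$ at the rate
$$\sum_{i\in\gamma}u_{sx}(i)+\sum_{(i,j)\in\gamma}u_{sx}(i)\big(h(j,x)-h(i,x)\big).$$
The first sum is the time spent on the added cycle. The second is the side effect. Since $\gamma$ is closed, the side effect is unchanged when constants are subtracted from $u_{sx}$ or $h(\cdot,x)$. These functions may be exponentially large, but we show that they vary only polynomially on cycles that carry half of the stationary flow.

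For balanced tasks $U$ is constant, and Lemma 1 finishes the proof. In general, the rollouts may spend their time in traps that have negligible stationary mass. The next lemma handles all such traps together.

**Lemma 2.** *For every state $z$, we have $H\le\frac12\|\nabla H\|_1+(n-1)(1+U(z))$.*

Here we use the cycles erased from the rollouts themselves. We write each $h(\cdot,x)$ as the common function $h(\cdot,z)$, plus a constant, plus a nonnegative remainder. The common function telescopes around every cycle. The remainder is a Green function, and its side effect at each state is at most $U(z)$ on average over tasks.

### 5.2 Proof Sketch of the Finite-Sample Guarantee

With a budget, we show that a policy that often fails must become stuck on some cycle from which some target is hard to reach. The states of this cycle reach one another almost surely within the budget, so weakening the cycle has a very small side effect. Assumption 1 supplies tasks that both waste time on the cycle and can still succeed afterwards. This gives an ascent direction with inverse-polynomial slope (Lemma 5), which polynomially many rollouts can detect.

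## 6 Conclusion

In the Markov model of reasoning, RLVR removes exponential search costs on every strongly connected graph. With exact gradients, this holds for every task distribution and initialization. With easy tasks in the training distribution, it holds at polynomial total token cost.

Our guarantees are polynomial in the number of states and concern tabular policies with one target state per task. They do not recover the sharper $\Theta(WK)$ value on the graph of Wei and Kim, and we have not optimized the large exponents in Theorem 2. It remains open whether the additive term in Theorem 1 is nearly quadratic for all tasks, and what survives under parameter sharing.

## A RLVR with a Length Penalty

### A.1 Setup and Notation

Let $\tau_i^+$ be the first return time to $i$. We use three standard facts about finite irreducible chains (Aldous and Fill, 2002, Chapter 2). None requires reversibility.
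$$h(i,k)\le h(i,j)+h(j,k),\tag{2}$$
$$\mathbb E_i\tau_i^+=1+\sum_jP_{ij}h(j,i)=1/\pi_i,\tag{3}$$
$$u_{sx}(i)=G_x(s,i)/\pi_i=h(s,x)+h(x,i)-h(s,i).\tag{4}$$

A star denotes the time-reversed chain $P^*_{ij}=\pi_jP_{ji}/\pi_i$. Reversing paths gives $\pi_sG_x(s,i)=\pi_iG_x^*(i,s)$. Applying (4) to $P^*$ then yields
$$u_{sx}(i)=h^*(i,x)-h^*(i,s)+h^*(x,s).\tag{5}$$

For $i\ne x$ we have $h(i,x)=1+\sum_jP_{ij}h(j,x)$. Differentiating this linear system gives
$$\frac{\partial h(s,x)}{\partial\theta_{ij}}=G_x(s,i)\,P_{ij}\,\big(1+h(j,x)-h(i,x)\big).\tag{6}$$
Adding a constant to the logits of one state does not change the policy. Hence $\langle\mathbf 1,\nabla H\rangle=0$, and
$$\langle\phi,\nabla H\rangle=\langle\phi-\tfrac12\mathbf 1,\nabla H\rangle\le\tfrac12\|\nabla H\|_1\qquad\text{for all }\phi\in[0,1]^E.\tag{7}$$

To *loop-erase* a finite walk, follow it and delete each cycle as soon as it closes. This partitions its steps into cycles and one simple path, which has at most $n-1$ edges.

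### A.2 Cycles of the Stationary Flow

Run the chain from $i$ until $\tau_i^+$. Loop-erase $X_0,\dots,X_{\tau_i^+-1}$, and close the resulting path with the final step to $i$. Call this random cycle $\Gamma_i$. The following representation is classical (Qian and Qian, 1982), and we include its short proof.

**Lemma 3.** *There are weights $f_\gamma\ge0$ such that $f_\gamma=\pi_i\,\mathbb P(\Gamma_i=\gamma)$ for every cycle $\gamma$ and every $i\in\gamma$. Consequently, for every edge $(i,j)$ and every function $\psi$ on cycles,*
$$\sum_{\gamma\ni(i,j)}f_\gamma=\pi_iP_{ij},\qquad\sum_\gamma f_\gamma|\gamma|\,\psi(\gamma)=\sum_i\pi_i\,\mathbb E\,\psi(\Gamma_i).\tag{8}$$

*Proof.* For nonempty $A\subseteq S$, let $D(A)$ be the determinant of $I-P$ restricted to $S\setminus A$, with $D(S)=1$. By Cramer's rule, the total weight of closed walks at $k\notin A$ that avoid $A$ is $D(A\cup\{k\})/D(A)$.

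Let $\gamma=(i_0,\dots,i_{r-1})$ with $i_0=i$. An excursion with $\Gamma_i=\gamma$ decomposes uniquely into the edges of $\gamma$ and, for each $l\ge1$, a closed walk at $i_l$ that avoids $i_0,\dots,i_{l-1}$. The determinant ratios telescope, so
$$\mathbb P(\Gamma_i=\gamma)=\frac{D(\{i_0,\dots,i_{r-1}\})}{D(\{i\})}\prod_{e\in\gamma}P_e.$$
Every row of the adjugate of $I-P$ is the same positive multiple of $\pi$. Thus $\pi_i/D(\{i\})$ does not depend on $i$, which proves the first claim.

The first edge of $\Gamma_i$ is the first step of the walk. This gives the first identity in (8). The second follows by counting each cycle once for each of its states. ∎

**Lemma 4.** *For all states $i,x$, every $a>0$ and either choice of sign,*
$$\pi_i\,\mathbb P_i\Big(\max_{t<\tau_i^+}\pm\big(h(X_t,x)-h(i,x)\big)\ge a\Big)\le\frac1a.$$
*The same bound holds with $h^*$ in place of $h$.*

*Proof.* Let $A=\{k:\pm(h(k,x)-h(i,x))\ge a\}$, which we may assume is nonempty. Let $r=\mathbb P_i(\tau_A<\tau_i^+)$.

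For the plus sign, (2) gives $h(k,i)\ge a$ for all $k\in A$. Hence $1/\pi_i=\mathbb E_i\tau_i^+\ge ra$.

For the minus sign, $h(i,x)\le\mathbb E_i\tau_A+\max_{k\in A}h(k,x)$ gives $\mathbb E_i\tau_A\ge a$. Also,
$$\mathbb E_i\tau_A\le\mathbb E_i\tau_i^++(1-r)\,\mathbb E_i\tau_A.$$
Again $ra\le1/\pi_i$.

For the last claim, apply the result to $P^*$. A closed walk has the same probability under $P$ as its reversal has under $P^*$. The set of states visited by an excursion therefore has the same law for both chains. ∎

### A.3 Proof of Lemma 1

**Step 1: selecting cycles.** Define the backward length of a cycle by
$$\ell(\gamma)=\sum_{(i,j)\in\gamma}h(j,i).$$
By (8) and (3),
$$\sum_\gamma f_\gamma|\gamma|=1,\qquad\sum_\gamma f_\gamma\,\ell(\gamma)=\sum_i\pi_i\Big(\frac1{\pi_i}-1\Big)=n-1.$$
Call $\gamma$ *good* if $\ell(\gamma)\le2n|\gamma|$. This notion does not depend on the task. Markov's inequality gives
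$$\sum_{\gamma\text{ good}}f_\gamma|\gamma|\ge\tfrac12.\tag{9}$$

**Step 2: oscillation on good cycles.** Fix a task $(s,x)$ and write $u=u_{sx}$. For $i,k\in\gamma$, (4) and (2) give
$$u(k)-u(i)=\big(h(x,k)-h(x,i)\big)+\big(h(s,i)-h(s,k)\big)\le h(i,k)+h(k,i)\le\ell(\gamma).$$
The last inequality applies (2) backwards around $\gamma$. So $\operatorname{osc}_\gamma u\le2n^2$ on every good cycle.

By (5), $\operatorname{osc}_{\Gamma_i}u$ is at most a sum of four nonnegative random variables. They are the largest upward and downward deviations of $h^*(\cdot,x)$ and of $h^*(\cdot,s)$ from their values at $i$ during the excursion. Let $Y_i$ denote any one of the four. Lemma 4 gives
$$\sum_i\pi_i\,\mathbb P(Y_i\ge a)\le\min\{1,n/a\}.$$
Using (8),
$$
\begin{aligned}
\sum_{\gamma\text{ good}}f_\gamma|\gamma|\operatorname{osc}_\gamma u
&\le\sum_i\pi_i\,\mathbb E\min\{\operatorname{osc}_{\Gamma_i}u,\,2n^2\}\\
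&\le4\int_0^{2n^2}\min\{1,n/a\}\,da\\
&=4n\big(1+\log(2n)\big)\le4n\log(6n).
\end{aligned}\tag{10}
$$

**Step 3: the side effect of one cycle.** Put $\Delta_{ij}=h(j,x)-h(i,x)$. These increments sum to zero around $\gamma$, and $\Delta_{ij}\le h(j,i)$ by (2). Their positive parts therefore sum to at most $\ell(\gamma)$, and so do their negative parts. For a good cycle,
$$\sum_{(i,j)\in\gamma}u(i)\Delta_{ij}=\sum_{(i,j)\in\gamma}\big(u(i)-\min_\gamma u\big)\Delta_{ij}\ge-2n|\gamma|\operatorname{osc}_\gamma u.\tag{11}$$

**Step 4: testing the gradient.** Set
$$\phi_{ij}=\frac1{\pi_iP_{ij}}\sum_{\gamma\text{ good},\ \gamma\ni(i,j)}f_\gamma.$$
By (8), $\phi\in[0,1]^E$. Equation (6) and the bounds (9)–(11) give
$$
\begin{aligned}
\langle\phi,\nabla H\rangle
&=\mathbb E_\rho\sum_{\gamma\text{ good}}f_\gamma\sum_{(i,j)\in\gamma}u_{sx}(i)\,(1+\Delta_{ij})\\
&\ge\tfrac12\min_zU(z)-8n^2\log(6n).
\end{aligned}
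$$
The lemma follows from (7). ∎

### A.4 Proof of Lemma 2

Draw a task from $\rho$, run the policy until $\tau_x$, and loop-erase the rollout. The expected number of traversals of $(i,j)$ is
$$F_{ij}=\mathbb E_\rho\,G_x(s,i)P_{ij}.$$
Let $C_{ij}\le F_{ij}$ be the expected number of these traversals that lie in erased cycles. Then $C$ is a nonnegative combination of cycles, and
$$\sum_{(i,j)}C_{ij}\ge H-(n-1).$$
Put $\phi_{ij}=C_{ij}/F_{ij}\in[0,1]$, with $0/0=0$.

Fix $z$ and define $V_x(i)=G_x(i,z)/\pi_z\ge0$. By (4),
$$h(i,x)=h(i,z)-h(x,z)+V_x(i).$$
Substituting this in (6) gives
$$
\begin{aligned}
\langle\phi,\nabla H\rangle={}&\sum_{(i,j)}C_{ij}\big(1+h(j,z)-h(i,z)\big)\\
&+\mathbb E_\rho\sum_{(i,j)}\phi_{ij}\,G_x(s,i)P_{ij}\big(V_x(j)-V_x(i)\big).
\end{aligned}\tag{12}
$$
The increments of $h(\cdot,z)$ cancel on each cycle. The first sum therefore equals $\sum C_{ij}$.

For the second sum, fix a task and a state $i\ne x$. The state $i=x$ contributes nothing. Let $r(k)=\mathbb P_k(\tau_i<\tau_x)$. The strong Markov property gives
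$$V_x(k)\ge r(k)V_x(i),\qquad G_x(s,i)=r(s)\,G_x(i,i),\qquad\sum_jP_{ij}\big(1-r(j)\big)=\frac1{G_x(i,i)}.$$
Using the first relation at $k=j$ and then at $k=s$,
$$
\begin{aligned}
G_x(s,i)\sum_jP_{ij}\big(V_x(i)-V_x(j)\big)_+
&\le G_x(s,i)\,V_x(i)\sum_jP_{ij}\big(1-r(j)\big)\\
&=r(s)\,V_x(i)\le V_x(s)=u_{sx}(z).
\end{aligned}
$$
Sum over the $n-1$ states $i\ne x$ and average over tasks. The second term of (12) is at least $-(n-1)U(z)$. Hence
$$\langle\phi,\nabla H\rangle\ge H-(n-1)\big(1+U(z)\big),$$
and (7) completes the proof. ∎

### A.5 Proofs of Theorem 1 and Its Corollaries

*Proof of Theorem 1.* Apply Lemma 2 at a state that minimizes $U$, and then apply Lemma 1:
$$H\le(n-\tfrac12)\|\nabla H\|_1+(n-1)\big(1+16n^2\log(6n)\big)\le n\|\nabla H\|_1+B.$$
If $\rho$ is balanced, then $\mathbb E_\rho h(x,i)=\mathbb E_\rho h(s,i)$ for every $i$. By (4), $U(i)=H$ for every $i$, and Lemma 1 gives the second bound. ∎

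*Proof of Corollary 1.* Both flows make $H$ nonincreasing. Put $y=H-B$, and consider times at which $y>0$.

Gradient flow exists for all time because $\int\|\dot\theta\|_2^2\,dt\le H(\theta(0))$. Along it,
$$\dot y=-\|\nabla H\|_2^2\le-\frac{\|\nabla H\|_1^2}{|E|}\le-\frac{y^2}{n^2|E|}.$$
Thus $1/y(t)\ge t/(n^2|E|)$.

Along signed gradient flow, $\dot y=-\|\nabla H\|_1\le-y/n$ almost everywhere. Integrating gives the second bound. ∎

*Proof of Corollary 2.* The function
$$(v,\rho)\mapsto\mathbb E_\rho\big[n\langle v,\nabla h(s,x)\rangle+h(s,x)-B\big]$$
is affine in each argument. For every $\rho$, its minimum over $\|v\|_\infty\le1$ is $H-n\|\nabla H\|_1-B\le0$. By the minimax theorem, one $v$ makes it nonpositive for all $\rho$, including every point mass. ∎

## B RLVR with a Token Budget

### B.1 Setup and Notation

Choose
$$\kappa=\frac{\alpha\varepsilon}4,\qquad b=\frac\kappa{2n^3},\qquad\delta=\frac b{15n},\qquad g=\frac{\alpha\delta\kappa b}{16},\qquad T=\frac{n^2}{bg},\qquad\Lambda=2+\log\frac1b.$$
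Write $\lambda=1/T$ and $Q=(1-\lambda)P$. For $\theta\in[0,\Lambda]^E$ and $(i,j)\in E$, these choices give
$$Q_{ij}\ge\frac{e^{-\Lambda}}{2n}\ge\delta,\qquad bT\ge1,\qquad\frac\lambda\delta\le\frac1{bT\delta}\le\frac\kappa8.\tag{13}$$

The budget is memoryless, so $p(i,k)\ge p(i,j)\,p(j,k)$. The failure probability $q=1-p$ therefore satisfies
$$q(i,k)\le q(i,j)+q(j,k).\tag{14}$$

Let $N=(I-Q)^{-1}$ count expected visits within the budget. Then $N(s,i)=p(s,i)N(i,i)$ and $N(i,i)\le T$. The expected number of these visits that occur before $\tau_x$ is
$$N_x(s,i)=N(s,i)-p(s,x)N(x,i)=N(i,i)\,w_{sx}(i),$$
where
$$w_{sx}(i)=p(s,i)-p(s,x)\,p(x,i)\ge0.$$
Differentiating $p(i,x)=\sum_jQ_{ij}p(j,x)$ for $i\ne x$ gives
$$\frac{\partial p(s,x)}{\partial\theta_{ij}}=N(i,i)\,Q_{ij}\,w_{sx}(i)\Big(p(j,x)-\frac{p(i,x)}{1-\lambda}\Big).\tag{15}$$

We also need the following bound for every edge $(i,j)$:
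$$\max\{q(i,j),\,q(j,i)\}\le\frac1{N(i,i)\,Q_{ij}}.\tag{16}$$
To prove it, note that $1/N(i,i)$ is the probability of not returning to $i$ within the budget. This is at least $Q_{ij}\,q(j,i)$, which bounds $q(j,i)$.

If a walk from $i$ fails to reach $j$, then its last visit to $i$ within the budget precedes $\tau_j$. Summing over the time of that visit gives $q(i,j)\le N_j(i,i)/N(i,i)$. Finally, $N_j(i,i)Q_{ij}\le1$, because the edge $(i,j)$ is used at most once up to time $\tau_j$. This proves (16).

### B.2 An Ascent Direction

**Lemma 5.** *Suppose Assumption 1 holds, $\theta\in[0,\Lambda]^E$ and $J(\theta)\le1-\kappa$. Then there is a direction $v$ with*
$$\|v\|_\infty\le1,\qquad\theta+v\in[0,\Lambda]^E,\qquad\langle v,\nabla J\rangle\ge g.$$

*Proof.* Call an edge *heavy* if $N(i,i)Q_{ij}\ge bT$. Call a cycle heavy if all its edges are heavy. Let $Y$ be the set of states that lie on heavy cycles, with $\tau_Y=\infty$ if $Y$ is empty.

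**Step 1: locating a trap.** From any start, run the walk until $\tau_Y\wedge\zeta$ and loop-erase it. Every erased cycle avoids $Y$, so it contains an edge that is not heavy. Each such edge is traversed fewer than $bT$ times in expectation. Hence
$$\mathbb E[\tau_Y\wedge\zeta]\le n-1+n|E|\,bT.$$
Since $|E|\le n(n-1)$ and $bT\ge1$,
$$\mathbb P(\zeta<\tau_Y)=\lambda\sum_{t\ge0}\mathbb P(\zeta\ge t,\ \tau_Y>t)\le\lambda\big(1+\mathbb E[\tau_Y\wedge\zeta]\big)\le n^3b=\frac\kappa2.$$
In particular, $Y$ is nonempty. Some task $(s,x^*)$ has $q(s,x^*)\ge\kappa$, and the strong Markov property gives
$$q(s,x^*)\le\frac\kappa2+\max_{y\in Y}q(y,x^*).$$
Fix $y\in Y$ with $q(y,x^*)\ge\kappa/2$, and fix a heavy cycle $\gamma$ through $y$.

**Step 2: weakening the cycle.** Set
$$v_{ij}=-\frac{bT}{N(i,i)\,Q_{ij}}\in[-1,0)\quad\text{for }(i,j)\in\gamma,$$
and set all other coordinates to zero. By (15) and $1/(1-\lambda)\ge1+\lambda$, every task $(s,x)$ satisfies
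$$\langle v,\nabla p(s,x)\rangle\ge b\sum_{i\in\gamma}w_{sx}(i)\,p(i,x)+bT\sum_{(i,j)\in\gamma}w_{sx}(i)\big(p(i,x)-p(j,x)\big).$$

By (14) and (16), moving either argument of $p$ across a heavy edge changes $p$ by at most $1/(bT)$. So $w_{sx}$ changes by at most $2/(bT)$ across a heavy edge. Going the shorter way around $\gamma$ gives $|w_{sx}(i)-w_{sx}(y)|\le n/(bT)$ for all $i\in\gamma$.

The increments of $p(\cdot,x)$ sum to zero around $\gamma$, so we may subtract $w_{sx}(y)$ from $w_{sx}(i)$ in the second sum. That sum is then at most $n^2/(bT)^2$ in absolute value. Keeping only the term $i=y$ of the first sum, and using $n^2/(bT)=g$, we obtain
$$\langle v,\nabla J\rangle\ge b\,\mathbb E_\rho\big[w_{sx}(y)\,p(y,x)\big]-g.\tag{17}$$

**Step 3: some tasks benefit.** We claim that
$$\mathbb E_\rho\big[w_{sx}(y)\,p(y,x)\big]\ge\alpha\delta\kappa/8.\tag{18}$$
Put $a(x)=1-p(y,x)\,p(x,y)$. Then $a(y)=0$ and $a(x^*)\ge\kappa/2$.

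Under Assumption 1(a), take a simple path $y=x_0,\dots,x_k=x^*$ whose edges all have $\rho$-mass at least $\alpha$. The inequality $p(y,x_{l+1})\ge p(y,x_l)\,p(x_l,x_{l+1})$ implies both
$$a(x_{l+1})-a(x_l)\le p(y,x_l)\,w_{x_lx_{l+1}}(y)\qquad\text{and}\qquad p(y,x_{l+1})\ge\delta\,p(y,x_l).$$
Therefore
$$\sum_{l<k}w_{x_lx_{l+1}}(y)\,p(y,x_{l+1})\ge\delta\,a(x^*)\ge\delta\kappa/2.$$
All other tasks contribute nonnegative terms, so (18) holds.

Under Assumption 1(b), first note that $N(y,y)\ge bT$. If $y\ne s_0$, apply (16) to the edge $(y,s_0)$ and use (13). This gives $q(y,s_0)\le\kappa/8$ and $q(s_0,y)\le\kappa/8$, and both bounds are trivial if $y=s_0$. With (14), it follows that
$$w_{s_0x}(y)\ge a(x)-\kappa/4\qquad\text{for all }x.$$
Along a path from $y$ to $x^*$, let $x$ be the first state with $a(x)\ge\kappa/2$, and let $x'$ be its predecessor. Then $w_{s_0x}(y)\ge\kappa/4$. This forces $x\ne s_0$, since $w_{s_0s_0}=0$. Moreover,
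$$p(y,x)\ge\delta\,p(y,x')\ge\delta\big(1-a(x')\big)\ge\delta/2.$$
The task $(s_0,x)$ alone gives (18).

In both cases, (17) and (18) give $\langle v,\nabla J\rangle\ge2g-g=g$.

**Step 4: respecting the clipping.** Consider an edge $(i,j)\in\gamma$. It carries the only nonzero coordinate of $v$ at state $i$. If $\theta_{ij}\ge1$, the logits of $\theta+v$ at $i$ already lie in $[0,\Lambda]$.

Suppose instead that $\theta_{ij}<1$. A heavy edge has $P_{ij}\ge b$, because $N(i,i)\le T$. Every logit at $i$ therefore satisfies
$$\theta_{ik}\le\theta_{ij}+\log(1/b)<\Lambda-1.$$
Add $|v_{ij}|$ to all coordinates of $v$ at state $i$. This leaves $\langle v,\nabla J\rangle$ unchanged and puts those coordinates in $[0,1]$, so the new logits lie in $[0,\Lambda]$. ∎

### B.3 Proof of Theorem 2

**Smoothness.** Fix a direction $d$ with $\|d\|_\infty\le1$, and let $\mathcal L$ be the log-likelihood of the first $t$ steps. Its derivative $\mathcal L'$ along $d$ is a sum of $t$ martingale differences, each with conditional variance at most one. Its second derivative satisfies $|\mathcal L''|\le t$.

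The second derivative of $\mathbb P_s(\tau_x\le t)$ along $d$ is thus at most $\mathbb E[(\mathcal L')^2+|\mathcal L''|]\le2t$ in absolute value. Averaging over $\zeta$, whose mean is less than $T$, and rescaling gives
$$J(\theta+d)\ge J(\theta)+\langle d,\nabla J(\theta)\rangle-T\|d\|_\infty^2\qquad\text{for all }d.\tag{19}$$

**Sampling error.** The REINFORCE estimator is unbiased. Its score is a stopped vector martingale whose increments have conditional mean squared Euclidean norm at most one. Since $R\in\{0,1\}$, a single estimate has second moment at most $T$. Conditionally on the current iterate,
$$\mathbb E\|\widehat\nabla-\nabla J\|_1^2\le n^2T/M.$$
Take
$$\eta=\frac g{4T},\qquad\sigma=\frac{\eta g}4,\qquad k_*=\lceil1/\sigma\rceil,\qquad M=\Big\lceil\frac{16k_*n^2T}{g^2\xi}\Big\rceil,$$
and run $k_*$ iterations. By Markov's inequality and a union bound, with probability at least $1-\xi$ every iteration has $\|\widehat\nabla-\nabla J\|_1\le g/4$. We work on this event.

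**Progress.** The step $d$ taken by (1) maximizes $\langle d,\widehat\nabla\rangle$ subject to $\|d\|_\infty\le\eta$ and $\theta+d\in[0,\Lambda]^E$. Comparing it with the zero step and using (19) gives
$$J(\theta+d)\ge J(\theta)-\eta g/4-T\eta^2=J(\theta)-2\sigma.$$
If $J(\theta)\le1-\kappa$, compare it instead with the feasible step $\eta v$ from Lemma 5. This gives
$$J(\theta+d)\ge J(\theta)+\eta g-\eta g/2-T\eta^2=J(\theta)+\sigma.$$
So $J$ exceeds $1-\kappa$ within $k_*$ steps. Since $2\sigma\le\kappa$, the two inequalities keep $J\ge1-2\kappa$ from then on. The last iterate therefore satisfies
$$\mathbb E_\rho\,q(s,x)\le\alpha\varepsilon/2.\tag{20}$$

**All pairs of states.** Under Assumption 1(a), join any $s$ to any $x$ by a simple path whose edges have $\rho$-mass at least $\alpha$. Then (14) and (20) give $q(s,x)\le\varepsilon/2$.

Under Assumption 1(b), (20) gives $q(s_0,x)\le\varepsilon/2$ for all $x$. At every state other than $s_0$, the budget expires with probability $\lambda$, and the walk moves to $s_0$ with probability at least $\delta$. Hence $q(s,s_0)\le\lambda/\delta\le\varepsilon/2$ by (13), and $q(s,x)\le\varepsilon$ by (14).

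In both cases, the Markov property at time $\zeta$ gives
$$\max_sh(s,x)\le T+\varepsilon\max_sh(s,x),$$
so $h(s,x)\le2T$. The expected number of training tokens is at most $k_*MT$, which is polynomial in $n,1/\alpha,1/\varepsilon,1/\xi$. ∎

## C Lower Bounds and Separation

*Proof of Proposition 1.* Every policy on the path $1,\dots,n$ is reversible. Put $c_i=\pi_iP_{i,i+1}=\pi_{i+1}P_{i+1,i}$, so that $\sum_ic_i=1/2$. The standard formulas for birth-and-death chains are
$$h(i,i+1)=\frac{\pi_1+\dots+\pi_i}{c_i},\qquad h(i+1,i)=\frac{\pi_{i+1}+\dots+\pi_n}{c_i}.$$

For part 1, let $\rho$ be uniform on $(1,n)$ and $(n,1)$. By Cauchy–Schwarz,
$$H=\frac12\sum_i\frac1{c_i}\ge(n-1)^2.$$

For part 2, let $n=2k+1$, start at $k+1$, and choose either endpoint as the target with equal probability. For $i>k$ we have $\pi_1+\dots+\pi_i\ge2\sum_{l\le k}c_l$, and the symmetric bound holds on the other side. Hence
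$$H\ge\sum_{l\le k<i}\Big(\frac{c_l}{c_i}+\frac{c_i}{c_l}\Big)\ge2k^2=\frac{(n-1)^2}2.$$

For part 3, the symmetries of the cycle preserve $\rho$ and act transitively on directed edges. All coordinates of $\nabla H(0)$ are therefore equal. They sum to zero, so they vanish. At clockwise distance $d$, the simple random walk has hitting time $d(n-d)$, whose average over $1\le d<n$ is $n(n+1)/6$. As the policy tends to deterministic clockwise rotation, this hitting time tends to $d$, whose average is $n/2$. ∎

*Proof of Theorem 3.* Take states $1,\dots,n$, with edges $i\to i+1$ for $i<n$ and $i\to1$ for $i>1$. Let $\rho$ be uniform on the $2n-2$ one-step tasks together with the task $(1,n)$. Assumption 1(a) holds with $\alpha=1/(2n-1)$.

Each task has a unique shortest path. At a state $2\le i\le n-1$, the forward edge lies on two of these paths, and the edge to state $1$ lies on one. The SFT loss at this state is proportional to
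$$-2\log P_{i,i+1}-\log P_{i,1},$$
so its minimizer has $P_{i,i+1}=2/3$. The pretrained policy has $P_{i,i+1}=1/2$.

To solve the task $(1,n)$, some departure from state $1$ must be followed by $n-2$ consecutive forward choices. There are at most $m$ departures in $m$ tokens. A union bound gives both claims. ∎

Finally, let $\rho$ be concentrated on the task $(1,n)$ in the same graph, and start from $\theta=0$. Update (1) does nothing until a rollout earns a reward. The probability that this happens within the first $m$ training tokens is at most $m\,2^{-(n-2)}$. Theorem 2 therefore fails without an assumption on the task distribution.
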